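\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N\mkern-2mu N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title[Sharp conditions for robust approximation by neural networks]{Sharp conditions for Orlicz and distributionally robust approximation by neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

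\begin{document}

\begin{abstract}
Necessary and sufficient conditions are given for neural networks to be universal in Orlicz spaces and uniformly over families of measures. At every depth, we characterize the continuous activation functions that are universal for all finite, or for all locally finite, measures. We determine the minimal width of ReLU networks from $\R^d$ to $\R^m$ for every non-singular locally finite measure: it is $\max\{d,m,2\}$ if a tube around some ray has finite measure, and $\max\{d+1,m\}$ otherwise. For singular finite measures, an intrinsic dimension takes the place of $d$. Finally, we compute the best worst-case approximation error over an arbitrary tight, possibly non-dominated, family of measures. These results sharpen theorems of Ceylan and Pr\"omel, which use width $d+m+1$ and weakly compact families.
\end{abstract}

\maketitle

\section{Introduction}

Universal approximation theorems (UATs) guarantee that a class of neural networks is rich enough to reproduce any target function up to a small error. When the error is an average, the strength of such a guarantee depends on the activation functions it admits, on the architecture it requires, and on what it assumes about the distribution of the data.

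On compact sets, the theory goes back to \cite{Cyb89}, and a continuous activation function is universal exactly when it is not a polynomial \cite{LLPS93}. Without compactness, there are sufficient conditions for approximation in the mean. Bounded activation functions are universal in $L^p(\mu)$ for all finite measures \cite{Hor91}, activation functions of polynomial growth are universal under matching moment assumptions \cite{NS24}, and sigmoidal ones are universal in Orlicz spaces over general finite measure spaces \cite{AS26}. For weighted and uniform approximation, see \cite{CST23,vN24}. For deep ReLU networks from $\R^d$ to $\R^m$, after the bounds in \cite{LPW17,HS17,KL20}, the minimal width in $L^p$ was found for two measures. It is $\max\{d+1,m\}$ for Lebesgue measure on $\R^d$ \cite{PYLS21}, and $\max\{d,m,2\}$ for Lebesgue measure on a cube \cite{KMP24}.

Often the distribution is only known to belong to an ambiguity set $\cM$, as in distributionally robust optimization \cite{KSW25}. Ceylan and Pr\"omel \cite[Theorem~3.3]{CP25} showed that networks $\eta$ make
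\begin{equation*}
\sup_{\nu\in\cM}\|f-\eta\|_{L^1(\nu)}
\end{equation*}
arbitrarily small if $\cM$ is weakly compact, that is, compact for setwise convergence. Such families are dominated by one measure, which excludes Wasserstein balls. The result rests on their UAT in Orlicz spaces \cite[Theorem~2.3]{CP25}. It treats bounded activation functions for finite measures, ReLU networks of width $d+m+1$ for locally finite measures, non-polynomial activation functions for compactly supported measures, and functional input networks under a moment condition. The purpose of this paper is to find the optimal form of these two theorems for feedforward networks.

Our first contribution is a \emph{sharp UAT in Orlicz spaces}, Theorem~\ref{thm:main}. It gives necessary and sufficient conditions on the activation function at every depth. It also lowers the width to $\max\{d+1,m\}$ for all locally finite measures, and gives the exact minimal width for all non-singular ones and for all finite measures with infinite support. The additional neuron that separates \cite{PYLS21} from \cite{KMP24} turns out to be caused neither by unbounded support nor by infinite mass. For $d\ge2$ it can be saved as soon as a single tube to infinity, however thin, has finite measure. The construction behind this is the main step of the paper.

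Our second contribution is a \emph{robust UAT without domination}, Theorem~\ref{thm:robust}. For every tight family and every Orlicz norm, it identifies the best worst-case error as a maximal Bayes risk, and thereby decides which targets can be approximated. For weakly compact families the error vanishes, already at width $\max\{d,m,2\}$. Theorem~\ref{thm:converse} provides the converse. For the usual piecewise polynomial and sigmoidal networks, all bounded continuous functions can be approximated robustly if and only if $\cM$ is tight, and all bounded Borel functions if and only if $\cM$ is relatively weakly compact.

\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:orlicz} treats a single measure and Section~\ref{sec:robust} families of measures. Section~\ref{sec:infinite} concerns functional input networks on Polish spaces. Appendix~\ref{sec:appendix} collects the facts on Orlicz spaces that we use.

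\section{Universal Approximation Theorems in Orlicz Spaces}\label{sec:orlicz}

We first fix the notation and state the main theorem. Its parts are then proved in separate subsections.

\subsection{Essentials on Neural Networks}

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $t_+:=\max\{t,0\}$ for the ReLU function. A network of depth $L\ge2$ with activation function $\varrho\colon\R\to\R$ is a map
\begin{equation*}
\eta=w_L\circ\varrho\circ w_{L-1}\circ\cdots\circ\varrho\circ w_1\colon\R^d\to\R^m,
\end{equation*}
where the $w_l$ are affine and $\varrho$ acts componentwise. Following \cite{CP25}, $\cN^\varrho_{d,m,L,k}$ denotes the set of these networks of width $k$, that is, with at most $k$ units in each hidden layer. An index $\infty$ means that the depth or width is finite but unrestricted.

The weights and biases of the networks in $\cN^\varrho_{d,m,L,\infty}$ range over a countable disjoint union $\Omega$ of Euclidean spaces, one for each architecture. Every open subset of $\Omega$ is an increasing union of countably many compact sets. If $\varrho$ is continuous, the network $\eta_\omega$ with parameter $\omega$ is jointly continuous in $(\omega,x)$.

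For $L\in\{2,3,\ldots\}\cup\{\infty\}$ we consider two conditions on $\varrho$:
\begin{enumerate}
\item[$(B_L)$] $\cN^\varrho_{1,1,L,\infty}$ contains a bounded non-constant function.
\item[$(C_L)$] $\cN^\varrho_{d,1,L,\infty}$ contains a compactly supported function with non-zero Lebesgue integral.
\end{enumerate}

\subsection{Main Universal Approximation Theorem and Orlicz Spaces}

An \emph{Orlicz function} is a convex function $\phi\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. This includes $\phi(t)=t$ and all $N$-functions, for which in addition $\phi(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. For a Borel measure $\mu$ and a Borel map $f$ with values in $\R^m$, the gauge norm is
\begin{equation*}
N_{\phi,\mu}(f):=\inf\Bigl\{a>0:\int\phi(\|f\|/a)\dd\mu\le1\Bigr\}\in[0,\infty].
\end{equation*}
The \emph{Orlicz heart} $M^\phi(\mu)$ consists of those $f$ for which the integral is finite for all $a>0$. We call a class of networks \emph{dense} in $M^\phi(\mu)$ if every $f\in M^\phi(\mu)$ is a norm limit of networks from the class. As in \cite{CP25}, the class may also contain networks of infinite norm. The approximating networks constructed below all belong to $M^\phi(\mu)$.

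Let $w_\phi(\mu)$ be the least $k$ such that the ReLU networks in $\cN^\varrho_{d,m,\infty,k}$ are dense in $M^\phi(\mu)$. It is governed by the following two notions.

\begin{definition}
A \emph{half-tube} is a set $\{x_0+tu+z:t\ge0,\ \|z\|<r\}$ with $u\neq0$ and $r>0$.

The \emph{encoding dimension} $e(\mu)\le d$ of a finite Borel measure $\mu$ on $\R^d$ is the least $k\ge1$ such that, for every $\epsilon>0$, there are a linear map $P\colon\R^d\to\R^k$ and a Borel map $g\colon\R^k\to\R^d$ with $\mu(\{x:\|x-g(Px)\|>\epsilon\})<\epsilon$.
\end{definition}

The second notion is a variant of the linear compressibility studied in \cite{WV10}. We call a measure \emph{non-singular} if its absolutely continuous part with respect to Lebesgue measure is not zero.

\begin{theorem}[Sharp UAT in Orlicz Spaces]\label{thm:main}
Let $d,m\in\N$, $\varrho\in C(\R;\R)$ and $2\le L\le\infty$.
\begin{enumerate}
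\item[(i)] $\cN^\varrho_{d,m,L,\infty}$ is dense in $M^\phi(\mu)$ for all Orlicz functions $\phi$ and all finite Borel measures $\mu$ on $\R^d$ if and only if $(B_L)$ holds.
\end{enumerate}
Moreover, the following holds for every Orlicz function $\phi$.
\begin{enumerate}
\item[(ii)] $\cN^\varrho_{d,m,L,\infty}$ is dense in $M^\phi(\mu)$ for all locally finite Borel measures $\mu$ on $\R^d$ if and only if $(C_L)$ holds.
\item[(iii)] Let $\mu$ be locally finite. If every half-tube has infinite measure, then
\begin{equation*}
w_\phi(\mu)=\max\{d+1,m\}.
\end{equation*}
Otherwise $w_\phi(\mu)\le\max\{d,m,2\}$, with equality whenever $\mu$ is non-singular.
\item[(iv)] If $\mu$ is finite and its support is an infinite set, then
\begin{equation*}
w_\phi(\mu)=\max\{e(\mu),m,2\}.
\end{equation*}
\end{enumerate}
\end{theorem}

Part (i) is Proposition~\ref{prop:finite} and part (ii) is Proposition~\ref{prop:locfinite}. Parts (iii) and (iv) follow from Propositions~\ref{prop:upper} and~\ref{prop:lower}. Among measures with infinite support, the exact width remains undetermined only for singular measures of infinite mass that have a half-tube of finite measure.

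\subsection{Activation Functions for Finite Measures}

We use Hornik's theorem \cite[Theorem~5]{Hor91}: if $\theta\in C(\R;\R)$ is bounded and non-constant, then a finite signed measure on $\R^d$ that annihilates all functions $\theta(\langle u,\cdot\rangle+b)$ is zero. Sufficiency of $(B_L)$ follows from it by the argument of \cite{Hor91} and \cite[Proposition~2.4]{CP25}. The new part is the converse.

\begin{proposition}\label{prop:finite}
Let $\varrho$ be continuous.
\begin{enumerate}
\item[(i)] If $(B_L)$ holds, then $\cN^\varrho_{d,m,L,\infty}$ contains a vector space of bounded continuous functions that is dense in $M^\phi(\mu)$ for all $\phi$ and all finite $\mu$.
\item[(ii)] If $(B_L)$ fails, then for every finite $\mu$ with support $\R^d$ there is an $N$-function $\phi$ such that $N_{\phi,\mu}(\eta)=\infty$ for all non-constant $\eta\in\cN^\varrho_{d,m,L,\infty}$. In particular, the networks are not dense in $M^\phi(\mu)$.
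\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\theta$ be a bounded non-constant network, and let $V$ be the span of the functions $y\,\theta(\langle u,\cdot\rangle+b)$ with $y\in\R^m$. Its elements are networks of the same depth as $\theta$. Density can be checked componentwise, so let $m=1$. By Lemma~\ref{lem:orlicz}~(iv), a continuous linear functional on $M^\phi(\mu)$ is determined by a finite signed measure. If the functional vanishes on $V$, this measure is zero by Hornik's theorem. The Hahn--Banach theorem gives the claim.

(ii) Restricting a component to a line shows that every non-constant network is unbounded. The parameters of the non-constant networks form an open subset of $\Omega$, which we write as an increasing union of compact sets $\Omega_n$. For each $\omega\in\Omega_n$ there is an open ball on which $\|\eta_{\omega'}\|>n^2$ for all $\omega'$ near $\omega$. By compactness, there is a finite non-empty collection $\mathcal B_n$ of open balls such that
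\begin{equation}\label{eq:balls}
\text{for every }\omega\in\Omega_n\text{ there is }B\in\mathcal B_n\text{ with }\|\eta_\omega\|>n^2\text{ on }B.
\end{equation}
Put $p_n:=\min_{B\in\mathcal B_n}\mu(B)>0$, and choose an $N$-function that grows so fast that $\phi(n)\ge n/p_n$ for all $n$. If $\eta$ is non-constant and $a>0$, then
\begin{equation*}
\int\phi(\|\eta\|/a)\dd\mu\ge p_n\phi(n^2/a)\ge n
\end{equation*}
for all large $n$. Thus only constant networks have finite norm. The constants form a closed proper subspace of $M^\phi(\mu)$.
\end{proof}

\begin{example}\label{ex:activation}
(i) Let $\Delta_s\varrho:=\varrho(\cdot+s)-\varrho$. Suppose that $\varrho$ is continuous and non-polynomial and that, for some $n$, all differences $\Delta_s^n\varrho$ are bounded. One of them is non-constant, since otherwise $\Delta_s^{n+1}\varrho=0$ for all $s$ and $\varrho$ is a polynomial by Fr\'echet's theorem. So $(B_2)$ holds. Moreover, $(B_L)$ implies $(B_{L+1})$: replace $\theta$ by $\varrho(a\theta+b)$ with suitable $a,b$. This covers all uniformly continuous non-polynomial activation functions, such as ReLU, softplus, ELU, GELU and SiLU, and all powers $t_+^n$. For these, neither the compact support in \cite[Theorem~2.3~(iii)]{CP25} nor a moment assumption as in \cite{NS24} is needed.

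(ii) For $\varrho=\exp$, condition $(B_2)$ fails because non-constant real exponential sums are unbounded. The network $\exp(-e^t)$ shows that $(B_3)$ holds.

(iii) The strictly increasing non-polynomial function $\varrho(t)=\sum_{n\ge0}e^{-n^2}t^{2n+1}$ fails at every depth. Indeed, completing the square gives $|\varrho(z)|\le3|z|\exp(\log^2|z|)$ for complex $|z|\ge1$. The entire functions bounded by $\exp(C\log^q(3+|z|))$ for some $C,q$ form a vector space that is closed under composition. Hence every network of one variable is entire of order zero. If it is bounded on $\R$, it is constant by the Phragm\'en--Lindel\"of and Liouville theorems.
\end{example}

\begin{remark}
The density in Proposition~\ref{prop:finite}~(i) persists for Borel $\varrho$ if the bounded network $\theta$ is not Lebesgue almost everywhere constant: apply Hornik's theorem to a non-constant mollification of $\theta$. Some such proviso is needed, also in \cite[Theorem~2.3~(i)]{CP25}, as $\varrho=\one_{\{0\}}$ shows.
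\end{remark}

\subsection{Activation Functions for Locally Finite Measures}

For infinite measures, the approximating networks must also decay. The next result shows that, if all such measures are to be covered, some network must vanish outside a compact set.

\begin{proposition}\label{prop:locfinite}
Let $\varrho$ be continuous and $\phi$ be an Orlicz function. Then $\cN^\varrho_{d,m,L,\infty}$ is dense in $M^\phi(\mu)$ for every locally finite $\mu$ if and only if $(C_L)$ holds.
\end{proposition}

\begin{proof}
Let $\theta$ be a compactly supported network with integral $1$, and let $h\in C_c(\R^d;\R^m)$. As $s\downarrow0$, the functions $\int h(z)s^{-d}\theta((\cdot-z)/s)\dd z$ converge uniformly to $h$. Each of them is a uniform limit of its Riemann sums, which are networks of the same depth as $\theta$. All these functions vanish outside a fixed compact set, so the convergence also holds in the gauge norm. Density follows from Lemma~\ref{lem:orlicz}~(iii).

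Now suppose that $(C_L)$ fails. By considering first components, we may assume $m=1$. Write $\Omega$ as an increasing union of compact sets $\Omega_n$, and consider the compact sets
\begin{equation*}
\Omega_n':=\Bigl\{\omega\in\Omega_n:\int_{\|x\|\le n}\eta_\omega(x)\dd x\ge\tfrac12\Bigr\}.
\end{equation*}
No network with parameter in $\Omega_n'$ vanishes identically on $\{\|x\|>n\}$. By compactness, there are a finite set $F_n\subset\{\|x\|>n\}$ and $a_n>0$ with $\max_{F_n}|\eta_\omega|\ge a_n$ for all $\omega\in\Omega_n'$. With $p$ the standard Gaussian density, define the locally finite measure
\begin{equation*}
\mu:=\frac{p(x)}{\phi(p(x))}\dd x+\sum_{n\ge1}\frac{2}{\phi(a_n)}\sum_{x\in F_n}\delta_x .
\end{equation*}
Let $h$ be continuous, supported in the unit ball, and of integral $1$. Suppose that $N_{\phi,\mu}(h-\eta_\omega)\le1/5$. Applying \eqref{eq:young} with $t=5|h-\eta_\omega|$ and $s=p$ gives $\int|h-\eta_\omega|\dd x\le2/5$. Hence $\omega\in\Omega_n'$ for some $n$. The atoms in $F_n$ then give $\int\phi(5|h-\eta_\omega|)\dd\mu\ge2$, a contradiction.
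\end{proof}

\begin{remark}
The network $(1-\sum_i|x_i|)_+$ shows that ReLU satisfies $(C_3)$. So two hidden layers suffice for all locally finite measures; for $L^p$ and Lebesgue measure this is due to \cite{WQ22}. No real analytic activation function satisfies $(C_\infty)$. A criterion of a similar type for uniform approximation of $C_0$-functions was given by van Nuland \cite{vN24}.
\end{remark}

\subsection{Narrow ReLU Networks: Upper Bounds}

Fix $n\ge2$, and call a ReLU network of width $n$ \emph{narrow}. Compositions of narrow networks with each other and with affine maps are narrow. The clipping map $\kappa_R$, which applies $t\mapsto(2R-(R-t)_+)_+-R$ to each of at most $n$ coordinates, is narrow. It is the nearest point projection onto the cube with sides $[-R,R]$.

For an affine function $\ell$ on $\R^n$ and a vector $v$ with $\langle\nabla\ell,v\rangle=1$, the map
\begin{equation*}
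x\mapsto x-\ell(x)_+v
\end{equation*}
is called a \emph{cut}. It fixes $\{\ell\le0\}$ and projects all other points along $v$ onto $\{\ell=0\}$. As observed in \cite{KMP24}, a cut agrees with a narrow network on any given compact set. Indeed, complete $z_1:=\ell$ to an affine coordinate system by linear functions $z_2,\ldots,z_n$ that vanish at $v$. The cut replaces $z_1$ by $-(-z_1)_+$, and it keeps the other coordinates, which equal $(z_i+T)_+-T$ for large $T$. We may therefore use cuts freely on compact sets.

Clipping sends everything outside a large cube, possibly an infinite mass, to the boundary of the cube. The network must vanish exactly on the part of the boundary that receives this mass. The next lemma is the key step. It shows that an arbitrarily small window suffices to pull the rest of the boundary away from the data inside. We write $x=(x',x_n)$.

\begin{lemma}\label{lem:window}
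Let $0<r,S<R$ and
\begin{equation*}
Z:=\partial[-R,R]^n\setminus\{x:x_n=R,\ \|x'\|_\infty<r\}.
\end{equation*}
There is a composition of cuts that fixes $[-S,S]^n$ pointwise and maps $Z$ into $\{x_n\le-R\}$.
\end{lemma}

\begin{proof}
Enumerate the vectors $\pm e_1,\ldots,\pm e_{n-1}$ as $u_1,\ldots,u_J$. Put $\epsilon_j:=\epsilon_0(2R/r)^j$, with $\epsilon_0>0$ so small that $(1+\epsilon_J)S<R$. For $0\le j\le J$ define
\begin{align*}
T_j&:=\{x:R-\epsilon_jR\le x_n\le R,\ \langle u_i,x\rangle\ge r\text{ for some }i>j\},\\
A_j&:=\{x:x_n\le-R\}\cup\{x:x_n\le R,\ \langle u_i,x\rangle\ge R\text{ for some }i>j\}.
\end{align*}
Then $Z\subset A_0\cup T_0$, $T_J=\emptyset$ and $A_J=\{x_n\le-R\}$.

Step~1: We move the top face to the sides. For $1\le j\le J$, let $\Pi_j$ be the cut given by
\begin{equation*}
\ell_j(x):=x_n-R+\epsilon_j\langle u_j,x\rangle,\qquad
v_j:=\Bigl(1+\frac{\epsilon_j}{\epsilon_{j-1}}\Bigr)e_n-\frac{1}{\epsilon_{j-1}}u_j .
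\end{equation*}
It fixes $[-S,S]^n$. If it moves a point $x$ with $x_n\le R$, then $\langle u_j,x\rangle>0$. The move increases this number, decreases $x_n$, and changes no other coordinate. Hence, on $\{x_n\le R\}$, the cut decreases none of the positive numbers among the $\langle u_i,x\rangle$. In particular, $\Pi_j(A_0)\subset A_0$.

We claim that $\Pi_j(T_{j-1})\subset A_0\cup T_j$. Let $x\in T_{j-1}$ and $y:=\Pi_j(x)$. If $\langle u_j,x\rangle\ge r$, then
\begin{equation*}
\ell_j(x)\ge\epsilon_jr-\epsilon_{j-1}R=\epsilon_{j-1}R,
\end{equation*}
so $\langle u_j,y\rangle\ge R$ and $y\in A_0$. Otherwise, $\langle u_i,y\rangle\ge\langle u_i,x\rangle\ge r$ for some $i>j$. If $y=x$, then $y\in T_j$. If $y\ne x$, then $\ell_j(y)=0$, that is, $y_n=R-\epsilon_j\langle u_j,y\rangle$. In this case $y\in A_0$ when $\langle u_j,y\rangle\ge R$, and $y\in T_j$ when $\langle u_j,y\rangle<R$. This proves the claim. Thus $\Pi_J\circ\cdots\circ\Pi_1$ maps $Z$ into $A_0$.

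Step~2: We move the sides down. Consider the cuts
\begin{equation*}
\Pi_j'(x):=x-(\langle u_j,x\rangle-S)_+\Bigl(u_j+\frac{2R}{R-S}e_n\Bigr),\qquad 1\le j\le J.
\end{equation*}
The cut $\Pi_j'$ fixes $[-S,S]^n$ and never increases $x_n$. It lowers $x_n$ by at least $2R$ if $\langle u_j,x\rangle\ge R$. For $i\ne j$ it preserves $\langle u_i,x\rangle$ whenever this number is positive. Hence $\Pi_j'(A_{j-1})\subset A_j$, and $\Pi_J'\circ\cdots\circ\Pi_1'$ maps $A_0$ into $A_J$.
\end{proof}

The second lemma is a version of the coding scheme of \cite{PYLS21}. The idea of cutting off small pieces by hyperplanes and collapsing them to points is from \cite{KMP24}, and Step~2 adapts the max--min constructions of \cite{HS17}. We need exact values on entire compact sets, so we give a proof.

\begin{lemma}\label{lem:coding}
Let $C_0,\ldots,C_q\subset\R^n$ be non-empty compact sets. Suppose that for each $j$ there is a non-constant affine function $\ell_j$ that is positive on $C_j$ and negative on $C_{j+1}\cup\cdots\cup C_q$. Let $y_0,\ldots,y_q\in\R^n$ have pairwise distinct second coordinates. Then there is a narrow network $G$ with $G=y_j$ on $C_j$ for all $j$.
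\end{lemma}

\begin{proof}
Step~1: Let $E_j$ be the convex hull of $C_j\cup\cdots\cup C_q$, and $E_{q+1}:=\emptyset$. By induction on $j$, we construct a narrow network that fixes $E_j$ pointwise and collapses $C_0,\ldots,C_{j-1}$ to distinct points outside $E_j$. The case $j=0$ is trivial. Given the network for some $j\le q$, let $F$ be the set of these points.

We first arrange that $\ell_j<0$ on $F$. Suppose that $\ell_j(p)\ge0$ for some $p\in F$. Choose an affine $\ell$ with $\ell(p)>0$ and $\ell<0$ on $E_j$. Since $n\ge2$, a small perturbation makes $\nabla\ell$ and $\nabla\ell_j$ linearly independent. Then infinitely many $v$ satisfy
\begin{equation*}
\langle\nabla\ell,v\rangle=1\quad\text{and}\quad\ell(p)\langle\nabla\ell_j,v\rangle>\ell_j(p).
\end{equation*}
Take one that is not parallel to the difference of any two distinct points of $F$. The corresponding cut fixes $E_j$ and is injective on $F$. It keeps $F$ outside $E_j$, because moved points land in $\{\ell=0\}$. It does not increase $\ell_j$, and it sends $p$ into $\{\ell_j<0\}$. After finitely many such cuts, $\ell_j<0$ on the image of $F$, which we again call $F$.

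Next choose affine functions $z_1,\ldots,z_n$ with linearly independent gradients, so close to $\ell_j$ that each is positive on $C_j$ and negative on $F\cup E_{j+1}$. In the coordinates $z$, apply the narrow network $(z_i)_i\mapsto(\min\{z_i,0\})_i$. It fixes $F\cup E_{j+1}$ and collapses $C_j$ to the point $z=0$, which lies outside $F\cup E_{j+1}$. This completes the induction.

Step~2: It remains to send $q+1$ distinct points to $y_0,\ldots,y_q$. Suppose that the points have distinct $i$-th coordinates, and let $k\neq i$. We can then prescribe their $k$-th coordinates without changing any other coordinate. Treat the points in increasing order of the $i$-th coordinate. To lower or raise the $k$-th coordinate of the current point $p$ to the value $s$, replace $x_k$ by
\begin{equation*}
\min\{x_k,\,s-T(x_i-p_i)\}\qquad\text{or}\qquad\max\{x_k,\,s+T(x_i-p_i)\},
\end{equation*}
respectively. Both maps are cuts, and for large $T$ they fix the points treated before.

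After a rotation, the first coordinates are distinct. Use $i=1$ to set the coordinates $2,\ldots,n$ to those of the $y_j$. Then use $i=2$ to set the first coordinate.
\end{proof}

\begin{proposition}\label{prop:upper}
Every locally finite Borel measure $\mu$ on $\R^d$ satisfies $w_\phi(\mu)\le\max\{d+1,m\}$. If some half-tube has finite measure, then $w_\phi(\mu)\le\max\{d,m,2\}$. If $\mu$ is finite, then $w_\phi(\mu)\le\max\{e(\mu),m,2\}$.
\end{proposition}

\begin{proof}
Let $n\ge\max\{m,2\}$, and let $\lambda$ be a locally finite measure on $\R^n$ with a half-tube of finite measure. In Steps~1 to~3 we show that narrow networks are dense in $M^\phi(\lambda)$. By Lemma~\ref{lem:orlicz}~(iii), it suffices to approximate $h\in C_c(\R^n;[-c,c]^m)$, where $c>0$. Fix $\epsilon>0$.

Step~1: After a rigid motion, $\{x_n\ge0,\ \|x'\|_\infty<r\}$ has finite measure for some $r>0$. Choose $\delta>0$ such that $2c\sqrt m\,N_{\phi,\lambda}(\one_B)<\epsilon/2$ whenever $\lambda(B)<3\delta$. Choose $R>r$ so large that $h$ is supported in $(-R,R)^n$ and
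\begin{equation*}
U:=\{x_n\ge R,\ \|x'\|_\infty<r\}\quad\text{satisfies}\quad\lambda(U)<\delta.
\end{equation*}
Then choose $0<S<R$ such that $Q:=[-S,S]^n$ satisfies $\lambda((-R,R)^n\setminus Q)<\delta$. The map $\kappa_R$ sends the complement of $(-R,R)^n\cup U$ into the compact set $Z$ of Lemma~\ref{lem:window}. Let $W$ be a narrow network that agrees on $[-R,R]^n$ with the map from that lemma, and put $C_0:=W(Z)$.

Step~2: Choose $\gamma>0$ with $2\gamma N_{\phi,\lambda}(\one_Q)<\epsilon/2$. Choose $a>0$ such that $h$ oscillates by at most $\gamma$ on every closed ball of radius $\sqrt{2a}$. Let $B_k:=\{\|x\|^2\le ka\}$, and take $K\ge2$ with $Q\subset B_K$. For $k=K,\ldots,2$, cover the compact shell $\{(k-1)a\le\|x\|^2\le ka\}$ by finitely many half-spaces
\begin{equation*}
\{\langle u,x\rangle>t\},\qquad\|u\|=1,\quad\sqrt{(k-2)a}<t<\sqrt{(k-1)a},
\end{equation*}
with $\lambda$-null boundary. This is possible because, for each $u$, only countably many values of $t$ are excluded. A point of $B_k$ in such a half-space satisfies $\|x-tu\|^2\le ka-t^2\le2a$. List these half-spaces in order of decreasing $k$, and append one with null boundary that contains $B_1$. Call the resulting list $H_1,\ldots,H_q$. The sets
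\begin{equation*}
D_j:=(Q\cap H_j)\setminus\bigcup_{i<j}\overline{H_i}
\end{equation*}
cover $Q$ up to a null set. If $H_j$ belongs to the $k$-th shell, then $D_j\subset B_k$, and $D_q\subset B_1$. So each $D_j$ lies in a ball of radius $\sqrt{2a}$. Choose compact sets $C_j\subset D_j$ with $\lambda(Q\setminus\bigcup_{j\ge1}C_j)<\delta$, and discard the empty ones.

Step~3: The sets $C_0,C_1,\ldots$ satisfy the assumption of Lemma~\ref{lem:coding}. For $C_0$ use $\ell_0(x):=-x_n-(R+S)/2$, and for $j\ge1$ use the affine function defining $H_j$. Put $y_0:=0$. For $j\ge1$, pick $\xi_j\in C_j$ and a point $y_j$ within distance $\gamma$ of $(h(\xi_j),0)\in\R^m\times\R^{n-m}$, such that the second coordinates of $y_0,y_1,\ldots$ are distinct. Let $G$ be the network from the lemma and $\mathrm{pr}$ the projection onto the first $m$ coordinates. Then
\begin{equation*}
\eta:=\kappa_c\circ\mathrm{pr}\circ G\circ W\circ\kappa_R
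\end{equation*}
is narrow. Outside $(-R,R)^n\cup U$ we have $\eta=h=0$, and on $\bigcup_{j\ge1}C_j$ we have $\|h-\eta\|\le2\gamma$. The remaining set $B$ has measure less than $3\delta$. Therefore
\begin{equation*}
\|h-\eta\|\le2\gamma\one_Q+2c\sqrt m\,\one_B,\qquad\text{and so}\qquad N_{\phi,\lambda}(h-\eta)<\epsilon.
\end{equation*}

Step~4: For the first two assertions, let $n$ be the claimed width, and regard $\mu$ as a measure on $\R^d\times\{0\}\subset\R^n$. If $n>d$, some half-tube misses this subspace. If $n=d$, we are in the second case and a half-tube of finite measure exists by assumption. So Steps~1 to~3 apply.

For the last assertion, let $n:=\max\{e(\mu),m,2\}$ and $h\in C_c(\R^d;\R^m)$. Since $h$ is bounded and uniformly continuous, there are a linear map $P\colon\R^d\to\R^n$ and a Borel map $g$ with $N_{\phi,\mu}(h-h\circ g\circ P)<\epsilon$. Steps~1 to~3, applied to the finite image measure $P_*\mu$ and the bounded function $h\circ g$, give a narrow $\eta$ with $N_{\phi,\mu}(h\circ g\circ P-\eta\circ P)<\epsilon$. The network $\eta\circ P$ has width $n$.
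\end{proof}

\subsection{Narrow ReLU Networks: Lower Bounds}

The matching lower bounds extend arguments known for Lebesgue measure \cite{LPW17,PYLS21,Cai23,KMP24}. For the maximum principle used in part (iii), see \cite{BD20} and also \cite{Joh19}.

\begin{proposition}\label{prop:lower}
Let $\mu$ be a locally finite Borel measure on $\R^d$ and $k:=w_\phi(\mu)$.
\begin{enumerate}
\item[(i)] If the support of $\mu$ is infinite, then $k\ge\max\{m,2\}$.
\item[(ii)] For every finite measure $\mu'\le\mu$ we have $k\ge e(\mu')$. If $\mu$ is non-singular, then $k\ge d$.
\item[(iii)] If every half-tube has infinite measure, then every non-zero ReLU network of width $d$ has infinite norm, and $k\ge d+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For any $N$, there are disjoint bounded Borel sets $A_1,\ldots,A_N$ of positive measure. Norm convergence implies convergence in measure. Hence, given finitely many targets of the form $\sum_jy_j\one_{A_j}$, we can find approximating networks of width $k$ and points $x_j\in A_j$ at which all these networks are as close to their targets as we wish.

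If $k<m$, the range of each network lies in an affine hyperplane. This is impossible for $N=m+1$ and affinely independent $y_j$. If $k=1$, the first component $\eta_1$ of each network is a monotone function of a linear functional. So the disjoint sets $\{\eta_1>0\}$ and $\{\eta_1<0\}$ are convex. Take $N=d+2$ and all targets with $y_j\in\{e_1,-e_1\}$. We obtain $d+2$ points such that the two parts of every partition have disjoint convex hulls. This contradicts Radon's theorem.

(ii) Let $\epsilon>0$. Choose disjoint non-empty Borel sets $A_1,\ldots,A_N$ of diameter at most $\epsilon$ that cover $\R^d$ up to $\mu'$-measure less than $\epsilon/2$, and points $x_j\in A_j$. There is a network $\eta$ of width $k$ with $|\eta_1-\sum_jj\one_{A_j}|<1/2$ outside a set of measure less than $\epsilon/2$. Its first layer gives a factorization $\eta_1=\tilde\eta\circ P$ with $P\colon\R^d\to\R^k$ linear. Put $g(z):=x_j$ if $|\tilde\eta(z)-j|<1/2$, and $g(z):=0$ if there is no such $j$. Then $\mu'(\{\|x-g(Px)\|>\epsilon\})<\epsilon$, so $e(\mu')\le k$.

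If $\mu$ is non-singular, we can take for $\mu'$ a positive multiple of Lebesgue measure on a bounded set $E$ of positive volume. If $P$ maps into $\R^k$ with $k<d$, then $g\circ P$ is constant on all lines in some direction. By Fubini's theorem, $\{x\in E:\|x-g(Px)\|\le\epsilon\}$ has volume at most $2\epsilon(\operatorname{diam}E)^{d-1}$, whatever $P$ and $g$ are. Hence $e(\mu')=d$.

(iii) Let $\eta\neq0$ have width $d$. After adding idle units, every hidden layer has exactly $d$ units. For some component $g=\pm\eta_i$ and some $x_0$ we have $a:=g(x_0)>0$. Perturb the weight matrices of the hidden layers to invertible ones, and replace $t_+$ by $\max\{t,st\}$ with small $s>0$. The perturbed version of $g$ is an affine function composed with a homeomorphism of $\R^d$. It therefore attains its maximum over any closed ball on the boundary. Letting the perturbation tend to zero, we obtain
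\begin{equation*}
\max_{\|x-x_0\|=R}g(x)\ge a\quad\text{for all }R>0.
\end{equation*}
Thus $\{g\ge a\}$ is unbounded. It is a finite union of convex polyhedra, so it contains a ray. Since $g$ is Lipschitz, $g\ge a/2$ on a half-tube around this ray. Hence $N_{\phi,\mu}(\eta)=\infty$.
\end{proof}

\begin{example}
(i) Let $\mu=(1+\|x\|)^{-s}\dd x$ and $d\ge\max\{m,2\}$. Then $w_\phi(\mu)=d+1$ for $s\le1$, and $w_\phi(\mu)=d$ for $s>1$, although $\mu$ is finite only for $s>d$.

(ii) Let a finite measure $\mu$ be carried by a Borel set of zero $k$-dimensional Hausdorff measure. By \cite[Theorem~3.1]{BGS20}, some linear map into $\R^k$ is injective on a Borel set of full measure. Its inverse is Borel by the Lusin--Souslin theorem, so $e(\mu)\le k$. For data on a set of Hausdorff dimension $s$, width $\max\{\lfloor s\rfloor+1,m,2\}$ therefore suffices, regardless of $d$.
\end{example}

\section{Distributionally Robust Approximation Property}\label{sec:robust}

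Let $X:=\R^d$, and let $\cM$ be a non-empty family of Borel measures on $X$. Put $\cM(A):=\sup_{\nu\in\cM}\nu(A)$, and assume throughout that $\cM(X)<\infty$. The family is \emph{tight} if $\cM(X\setminus K)$ is arbitrarily small for suitable compact sets $K$. As in \cite{CP25}, weak compactness refers to setwise convergence. Convergence against bounded continuous functions is called narrow convergence. By \cite[Section~4.6 and Theorem~4.7.25]{Bog07}, the following are equivalent:
\begin{enumerate}
\item[(W1)] $\cM$ is relatively weakly compact;
\item[(W2)] there is a finite measure $\mu_\cM$ such that $\cM(A)\to0$ as $\mu_\cM(A)\to0$;
\item[(W3)] $\cM(A_n)\to0$ for every sequence of pairwise disjoint Borel sets.
\end{enumerate}
By (W2), such families are tight.

We measure errors in the robust gauge norm $N_{\phi,\cM}(f):=\sup_{\nu\in\cM}N_{\phi,\nu}(f)$, cf.\ \cite{LN22}. The targets are taken from
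\begin{equation*}
M^\phi(\cM):=\bigl\{f\colon X\to\R^m\text{ Borel}:\ N_{\phi,\cM}(f\one_{\{\|f\|>n\}})\to0\text{ as }n\to\infty\bigr\}.
\end{equation*}
For such $f$, let $\Gamma(f,\cM)$ be the narrowly closed convex hull of the image measures $(\mathrm{id},f)_*\nu$, $\nu\in\cM$, on $X\times\R^m$. The \emph{Bayes risk} of a finite measure $\pi$ on $X\times\R^m$ is
\begin{equation*}
b_\phi(\pi):=\inf\bigl\{N_{\phi,\pi}\bigl((x,y)\mapsto y-g(x)\bigr):\ g\colon X\to\R^m\text{ Borel}\bigr\}.
\end{equation*}

\begin{theorem}[Robust UAT for Tight Families]\label{thm:robust}
Let $\cM$ be tight, $\phi$ be an Orlicz function and $f\in M^\phi(\cM)$. Let $\cG$ be one of the following classes:
\begin{enumerate}
\item[(i)] $\cN^\varrho_{d,m,L,\infty}$, where $\varrho$ is continuous and satisfies $(B_L)$;
\item[(ii)] $\cN^\varrho_{d,m,\infty,d+m}$, where $\varrho$ is the ReLU function;
\item[(iii)] $\cN^\varrho_{d,m,L,\infty}$, where $\varrho$ is continuous and non-polynomial, provided that all $\nu\in\cM$ are supported in one compact set.
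\end{enumerate}
Then
\begin{equation}\label{eq:formula}
\inf_{\eta\in\cG}\,\sup_{\nu\in\cM}N_{\phi,\nu}(f-\eta)=\sup_{\pi\in\Gamma(f,\cM)}b_\phi(\pi).
\end{equation}
This number is zero if and only if each $\pi\in\Gamma(f,\cM)$ is carried by the graph of a Borel map. That is the case if $f$ is continuous, and also if $\cM$ is relatively weakly compact. In the latter case, ReLU networks of width $\max\{e(\mu_\cM),m,2\}\le\max\{d,m,2\}$ suffice.
\end{theorem}

The proof uses a transfer principle that replaces the H\"older estimate of \cite{CP25}. It is a minimax argument of the kind used in robust Bayesian decision theory \cite{GD04}. We state it for Polish spaces $X$, where the above definitions apply unchanged.

\begin{proposition}\label{prop:transfer}
Let $X$ be Polish. Let $V\subset C_b(X;\R^m)$ be a vector space that is dense in $M^\phi(\mu)$ for every finite Borel measure $\mu$ on $X$. Then \eqref{eq:formula} holds for all tight $\cM$, all $f\in M^\phi(\cM)$ and all $\cG$ with $V\subset\cG\subset C(X;\R^m)$.
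\end{proposition}

\begin{proof}
Write $\Gamma:=\Gamma(f,\cM)$ and $R_a(\pi,g):=\int\phi(\|y-g(x)\|/a)\dd\pi(x,y)$ for $a>0$.

Step~1: If $\Phi\ge0$ is lower semicontinuous on $X\times\R^m$, then $\pi\mapsto\int\Phi\dd\pi$ is affine and narrowly lower semicontinuous. Hence
\begin{equation}\label{eq:lsc}
\sup_{\pi\in\Gamma}\int\Phi\dd\pi=\sup_{\nu\in\cM}\int\Phi(x,f(x))\dd\nu(x).
\end{equation}
If $\eta$ is continuous and $N_{\phi,\cM}(f-\eta)\le a$, then \eqref{eq:lsc} gives $R_a(\pi,\eta)\le1$, and so $b_\phi(\pi)\le a$, for all $\pi\in\Gamma$. This proves the inequality ``$\ge$'' in \eqref{eq:formula}.

Step~2: By Lemma~\ref{lem:orlicz}~(i), for every $a>0$,
\begin{equation}\label{eq:ui}
\sup_{\nu\in\cM}\int_{\{\|f\|>n\}}\phi(2\|f\|/a)\dd\nu\to0\quad\text{as }n\to\infty.
\end{equation}
In particular, $\cM(\{\|f\|>n\})\to0$. So $\Gamma$ is tight, and hence narrowly compact by Prokhorov's theorem. Let $g\in C_b(X;\R^m)$, $n\ge\sup\|g\|$ and $\Phi(x,y):=\phi(\|y-g(x)\|/a)$. Then
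\begin{equation*}
0\le\Phi-\min\{\Phi,\phi(2n/a)\}\le\phi(2\|y\|/a)\one_{\{\|y\|>n\}},
\end{equation*}
and the right-hand side is lower semicontinuous. By \eqref{eq:lsc} and \eqref{eq:ui}, $R_a(\cdot,g)$ is a uniform limit on $\Gamma$ of narrowly continuous functions. Thus it is finite and continuous on $\Gamma$.

Step~3: Let $a>a'>\sup_\Gamma b_\phi$ and $\pi\in\Gamma$. There is a Borel map $g$ with $R_{a'}(\pi,g)<1$. For $g_n:=g\one_{\{\|g\|\le n\}}$ we have
\begin{equation*}
R_{a'}(\pi,g_n)\le R_{a'}(\pi,g)+\int_{\{\|g(x)\|>n\}}\phi(\|y\|/a')\dd\pi\le1
\end{equation*}
for large $n$, since $R_{a'}(\pi,0)<\infty$. Let $\mu$ be the first marginal of $\pi$, and choose $v\in V$ with $N_{\phi,\mu}(g_n-v)<a-a'$. By the triangle inequality and Lemma~\ref{lem:orlicz}~(i), $R_a(\pi,v)<1$.

Step~4: By Steps~2 and~3, there are $v_1,\ldots,v_N\in V$ such that the open sets $\{R_a(\cdot,v_i)<1\}$ cover $\Gamma$. The compact convex set $\{(R_a(\pi,v_i))_{i\le N}:\pi\in\Gamma\}$ is therefore disjoint from $[1,\infty)^N$. A strictly separating hyperplane yields weights $t_i\ge0$ with sum $1$ such that $\sum_it_iR_a(\pi,v_i)<1$ for all $\pi\in\Gamma$. By convexity, $v:=\sum_it_iv_i\in V$ satisfies $R_a(\cdot,v)<1$ on $\Gamma$. Hence $N_{\phi,\cM}(f-v)\le a$, which proves ``$\le$''.
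\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Case (i) follows from Propositions~\ref{prop:finite} and~\ref{prop:transfer}. The latter also gives \eqref{eq:formula} for the classes $C_b(X;\R^m)$ and $C(X;\R^m)$. In the other cases it therefore suffices to approximate a continuous $g\colon X\to[-c,c]^m$ in $N_{\phi,\cM}$.

In case (ii), ReLU networks of width $d+m$ approximate $g$ uniformly on any compact set $K$ \cite[Theorem~1]{HS17}. Composing with $\kappa_c$, we get $\|g-\eta\|\le\epsilon+2c\sqrt m\,\one_{X\setminus K}$. This has small robust norm by tightness and Lemma~\ref{lem:orlicz}~(ii). In case (iii), networks with one hidden layer approximate $g$ uniformly on the common support \cite{LLPS93}. Further layers are added by composing with approximations of the identity.

If $b_\phi(\pi)=0$, there are Borel maps with $g_n(x)\to y$ for $\pi$-almost all $(x,y)$. Then $\pi$ is carried by the graph of $\lim_ng_n$, defined as $0$ where the limit does not exist. The converse is clear. If $f$ is continuous, its graph is closed and carries every $\pi\in\Gamma(f,\cM)$ by \eqref{eq:lsc}.

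Now assume (W2). By Lusin's theorem, for each $\epsilon>0$ there is a compact set $K$ with $\cM(X\setminus K)<\epsilon$ such that $f|_K$ is continuous. By \eqref{eq:lsc}, the complement of the graph of $f|_K$ has $\pi$-measure at most $\epsilon$. So again the graph of $f$ carries every $\pi$. For the width, we may assume by truncation that $f$ takes values in $[-c,c]^m$. Proposition~\ref{prop:upper}, followed by $\kappa_c$, gives networks of the stated width with $\|f-\eta\|\le\epsilon+2c\sqrt m\,\one_B$, where $\mu_\cM(B)$ is arbitrarily small. By (W2), so is $\cM(B)$.
\end{proof}

\begin{remark}
For $\phi(t)=t$, H\"older's inequality shows that the targets considered in \cite[Theorem~3.3]{CP25} belong to $M^\phi(\cM)$. So Theorem~\ref{thm:robust} contains the three feedforward cases of that theorem. The case of zero error is close to the description of the robust $L^p$-closure of $C_b$ by quasi-continuity in \cite{DHP11} and, for continuous targets, to the weighted UATs of \cite{CST23,NS24}. For $m=1$, the width in case (ii) is optimal: the Dirac measures on a cube induce the uniform norm, which requires width $d+1$ \cite[Theorem~1]{HS17}.
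\end{remark}

\begin{example}
A $p$-Wasserstein ball around a probability measure with finite $p$-th moment has bounded $p$-th moments and is tight. Every continuous $f$ with $\|f(x)\|^q=o(\|x\|^p)$ can thus be approximated in $L^q$, $q\ge1$, uniformly over the ball.

For a discontinuous target, let $\cM$ be the $1$-Wasserstein ball of radius $r\le1/2$ around the uniform distribution on $[-1,1]$. Then, in cases (i) and (ii),
\begin{equation*}
\inf_{\eta\in\cG}\sup_{\nu\in\cM}\|\operatorname{sign}-\eta\|_{L^1(\nu)}=\sqrt{2r}.
\end{equation*}
Indeed, each $\pi\in\Gamma(\operatorname{sign},\cM)$ is carried by the closure of the graph, so $b_\phi(\pi)\le\pi(\{0\}\times\R)$. Its first marginal lies in $\cM$, and an atom of mass $s$ at $0$ costs at least $s^2/2$. This gives the upper bound. For $s=\sqrt{2r}$, move the mass of $\pm[\epsilon,s]$ to $\pm\epsilon$ and let $\epsilon\downarrow0$. The limit $\pi$ has atoms of mass $s/2$ at $(0,1)$ and $(0,-1)$, so $b_\phi(\pi)\ge s$.
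\end{example}

We turn to the necessity of the assumptions. Call a class of real-valued Borel functions \emph{tame} if it is a countable union of classes of finite pseudo-dimension. The networks of all widths and depths form a tame class if $\varrho$ is piecewise polynomial with finitely many pieces, logistic, $\tanh$, ELU or SiLU, see \cite[Chapter~8]{AB99}. We use the following bound \cite[Theorem~6]{Hau92}: for a class of $[-1,1]$-valued functions of finite pseudo-dimension and $\delta>0$, the cardinality of its $\delta$-separated subsets in $L^1(P)$ is bounded uniformly over all probability measures $P$.

\begin{theorem}[Converse]\label{thm:converse}
Let $\varrho$ be continuous, $\cG:=\cN^\varrho_{d,1,L,\infty}$, and $\phi$ be an Orlicz function.
\begin{enumerate}
\item[(i)] If $(B_L)$ fails, there is a weakly compact family $\cM$ of probability measures such that $N_{\phi,\cM}(\eta)=\infty$ for all non-constant $\eta\in\cG$.
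\item[(ii)] Suppose that $(B_L)$ holds and that $\cG$ is tame. Then $\cG$ approximates all bounded continuous functions in $N_{\phi,\cM}$ if and only if $\cM$ is tight. It approximates all bounded Borel functions if and only if $\cM$ is relatively weakly compact.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $F_n$ be the set of centres of the balls in \eqref{eq:balls}, and let $\mu$ be the standard Gaussian measure. Put
\begin{equation*}
\cM:=\{\mu\}\cup\bigl\{(1-\tfrac1n)\mu+\tfrac1n\delta_x:\ n\in\N,\ x\in F_n\bigr\}.
\end{equation*}
This family is compact even in total variation. If $\eta$ is non-constant and $a>0$, then $\sup_\nu\int\phi(|\eta|/a)\dd\nu\ge\phi(n^2/a)/n\ge n\phi(1)/a$ for all large $n$.

(ii) Sufficiency is part of Theorem~\ref{thm:robust}. By \eqref{eq:young} with $s=1$, the robust $L^1$-norm is at most a constant times $N_{\phi,\cM}$. So it is enough to prove necessity for $\phi(t)=t$.

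Suppose that there are $\alpha>0$, disjoint compact sets $K_n$ and $\nu_n\in\cM$ with $\nu_n(K_n)>\alpha$. We claim that there are signs $s_n\in\{-1,1\}$ such that every Borel function $f$ with $f=s_n$ on $K_n$ satisfies
\begin{equation}\label{eq:gap}
\sup_{\nu\in\cM}\|f-\eta\|_{L^1(\nu)}\ge\alpha\quad\text{for all }\eta\in\cG.
\end{equation}
Clip the functions in $\cG$ to $[-1,1]$. This increases neither pseudo-dimensions nor the errors on the sets $K_n$. Write the clipped class as $\bigcup_j\cG_j$, with each $\cG_j$ of finite pseudo-dimension. Let $P_n$ be the normalized restriction of $\nu_n$ to $K_n$.

Fix $j$, $\delta\in(0,1)$ and a block $I$ of $N$ indices. Assume that for every $s\in\{-1,1\}^I$ there is $g_s\in\cG_j$ with $\int|s_n-g_s|\dd P_n<1-\delta$ for all $n\in I$. Then $\int|g_s-g_{s'}|\dd P_n>2\delta$ whenever $s_n\neq s_n'$. By the Gilbert--Varshamov bound, there are at least $e^{N/8}$ sign vectors that differ pairwise in at least $N/4$ places. The corresponding functions are $\delta/2$-separated in $L^1(N^{-1}\sum_{n\in I}P_n)$. This is impossible once $N$ is large in terms of $j$ and $\delta$. For such $N$ there are thus signs on $I$ with
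\begin{equation*}
\max_{n\in I}\int|s_n-g|\dd P_n\ge1-\delta\quad\text{for all }g\in\cG_j.
\end{equation*}
Using disjoint blocks for the countably many pairs $(j,\delta)$ with $\delta$ rational proves \eqref{eq:gap}.

If $\cM$ is not relatively weakly compact, such sets $K_n$ exist by (W3) and inner regularity. Then $f:=\sum_ns_n\one_{K_n}$ cannot be approximated. If $\cM$ is not tight, the sets $K_n$ can be chosen in disjoint annuli that escape to infinity. Tietze's theorem then provides a bounded continuous $f$ satisfying \eqref{eq:gap}.
\end{proof}

\begin{remark}
For measures on a common compact set, the last assertion of the theorem is close to Grothendieck's criterion for weak compactness \cite{Gro53}. On $\R^d$, tameness cannot simply be omitted. Take $\varrho=\sin$ and the non-tight family $\{\delta_{x_n}\}$ with $x_n=100^n$. Given $y_n\in[-1,1]$, choose $t_n\in[0,2\pi)$ successively such that $\sin(x_n\sum_{i\le n}t_i/x_i)=y_n$. Then $u:=\sum_it_i/x_i$ satisfies $|\sin(ux_n)-y_n|\le2\pi/99<1/2$ for all $n$. Repeating this with the rescaled residual approximates every bounded function uniformly on $\{x_n\}$.
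\end{remark}

\section{UATs for Functional Input Neural Networks on Polish Spaces}\label{sec:infinite}

The transfer principle also applies in infinite dimension. For a Polish space $X$ and $\mathcal H\subset C(X;\R)$, let $\cN^{\mathcal H,\varrho}_{X,\R^m}$ be the span of the maps $y\,\varrho\circ h$ with $y\in\R^m$ and $h\in\mathcal H$. These are the functional input networks of \cite{CST23}. The results of \cite{CP25} for them assume an integrable weight function with compact sublevel sets. This forces $X$ to be $\sigma$-compact and excludes infinite-dimensional Banach spaces with their norm topology. The following result needs no weight. For a single measure and sigmoidal $\varrho$, density is known on general measurable spaces \cite[Theorem~2.16]{AS26}.

\begin{proposition}
Let $\mathcal H\subset C(X;\R)$ be a point separating vector space that contains the constants, and let $\varrho\in C(\R;\R)$ satisfy $(B_2)$. Then $\cG:=\cN^{\mathcal H,\varrho}_{X,\R^m}$ is dense in $M^\phi(\mu)$ for every finite Borel measure $\mu$ on $X$. Moreover, \eqref{eq:formula} holds for all tight $\cM$ and all $f\in M^\phi(\cM)$.
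\end{proposition}

\begin{proof}
Let $\theta$ be as in $(B_2)$. The span $V$ of the maps $y\,\theta\circ h$ lies in $\cG\cap C_b(X;\R^m)$. By the Lindel\"of property of the complement of the diagonal in $X^2$, some sequence $h_1,h_2,\ldots$ in $\mathcal H$ separates points. It generates the Borel $\sigma$-algebra \cite[Theorem~6.8.9]{Bog07}. Suppose that a finite signed measure annihilates all $\theta\circ h$. By Hornik's theorem, its image under each map $(h_1,\ldots,h_n)$ vanishes, so the measure is zero. As in Proposition~\ref{prop:finite}, $V$ is dense in $M^\phi(\mu)$. Now apply Proposition~\ref{prop:transfer}.
\end{proof}

\begin{remark}
It is not enough that $\mathcal H$ be closed under addition. Take $\mathcal H=\{\langle u,\cdot\rangle+b:u\in[0,\infty)^2,\ b\in\R\}$ on $\R^2$, and a real Schwartz function $s\ne0$ whose Fourier transform is supported in $\{\xi_1\xi_2<0\}$. The image of $s\dd x$ under each $h\in\mathcal H$ has vanishing Fourier transform. Hence, for bounded $\varrho$, all networks are orthogonal to $\operatorname{sign}s$ in $L^2(|s|\dd x)$. An assumption beyond closedness under addition is therefore also needed in \cite[Theorem~2.3~(iv)]{CP25}.
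\end{remark}

\appendix
\section{Essentials on Orlicz Spaces}\label{sec:appendix}

The following facts are standard, see \cite{RR91}. We include short proofs, since $\phi$ need not be an $N$-function. An Orlicz function is an increasing homeomorphism of $[0,\infty)$, and $\phi(t)/t$ is non-decreasing. Distinguishing $t\le s$ and $t>s$ gives
\begin{equation}\label{eq:young}
t\le s+\frac{s}{\phi(s)}\,\phi(t),\qquad t\ge0,\ s>0.
\end{equation}

\begin{lemma}\label{lem:orlicz}
Let $\phi$ be an Orlicz function and $\mu$ be a Borel measure.
\begin{enumerate}
\item[(i)] For $a>0$, $N_{\phi,\mu}(f)\le a$ holds if and only if $\int\phi(\|f\|/a)\dd\mu\le1$. In that case, the integral is at most $N_{\phi,\mu}(f)/a$.
\item[(ii)] $N_{\phi,\mu}(\one_A)=1/\phi^{-1}(1/\mu(A))$, read as $0$ if $\mu(A)=0$ and as $\infty$ if $\mu(A)=\infty$. Norm convergence implies convergence in measure.
\item[(iii)] If $\mu$ is locally finite on $\R^d$, then $C_c(\R^d;\R^m)$ is dense in $M^\phi(\mu)$.
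\item[(iv)] If $\mu$ is finite, then bounded functions are dense in $M^\phi(\mu)$. For $m=1$, every continuous linear functional on $M^\phi(\mu)$ acts on bounded functions by integration against a finite signed measure.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from monotone convergence and from $\phi(\tau t)\le\tau\phi(t)$ for $\tau\in[0,1]$. Part (ii) follows from the definition and from $\epsilon\one_{\{\|f\|\ge\epsilon\}}\le\|f\|$.

By dominated convergence, an almost everywhere convergent sequence that is dominated by a function in $M^\phi(\mu)$ converges in norm. So bounded functions are dense, and on $\R^d$ so are those with bounded support. For locally finite $\mu$, each of the latter is an almost everywhere limit of uniformly bounded continuous functions supported in a fixed ball, by Lusin's theorem. This proves (iii).

If $\mu$ is finite and $F$ is a continuous linear functional, then $\sigma(A):=F(\one_A)$ is countably additive by (ii). Uniform approximation by simple functions gives $F(g)=\int g\dd\sigma$ for all bounded Borel $g$, which proves (iv).
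\end{proof}

\end{document}
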